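# Pessimism Meets Feedback: Minimax Optimal Offline Mean-Field Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy deployed to an entire population changes the mean field that each agent faces. The guarantee of Chen et al. (2021) for offline mean-field multi-agent reinforcement learning does not account for this feedback. We give a pessimistic algorithm, PEFLO (PEssimistic FLOw planning), that does. From $N$ trajectories of horizon $H$, with $m\ge2$ sampled agents per step, it attains suboptimality

$$\widetilde{\mathcal O}\Big(\Lambda\sqrt{d_\star\,(C_0+C_1/m)/N}\Big),\qquad \Lambda=\sum_{t=0}^{H-1}(H-t)(1+\kappa)^t .$$

Here $\kappa\in[0,1]$ is the strength of the feedback, $d_\star$ is an effective dimension of the kernel, and $C_0,C_1$ measure how well the data cover one vector per step. A lower bound matches this rate up to logarithmic factors, jointly in all its parameters, for finite-rank kernels, $\kappa>0$ and large $N$. For $\kappa=\mathcal O(1/H)$, the earlier rate $H^2d_{\rm eff}/\sqrt N$ becomes $H^2\sqrt{d_\star/N}$, and uniform coverage is no longer needed.

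## 1 Introduction

Mean-field multi-agent reinforcement learning (MF-MARL) describes a large cooperative population by a representative agent and the distribution of the other agents' states. When experiments on the population are impossible, the common policy must be learned from logs. Chen et al. (2021) proposed SAFARI for this task, combining kernel mean embeddings with pessimistic value iteration. Their main theorem bounds the suboptimality by the expected uncertainty along the optimal policy, and yields the rate $H^2d_{\rm eff}/\sqrt N$ under uniform coverage.

Three questions remain.

1. Their Remark 1 notes that the mean field evolves according to the deployed policy, but their analysis uses a Bellman operator that does not depend on the policy. What can be guaranteed when the population responds?
2. Is the linear dependence on the effective dimension necessary?
3. How many agents must be sampled? Their theorem asks for $m\ge\log(2/\delta)$, but the proof of their rate uses $m\gtrsim N^2$, and SAFARI can be inconsistent for fixed $m$ (Remark 1 below).

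We answer all three with PEFLO, which has three components: (1) it splits the sampled agents into two groups and uses one as an instrument for the other; (2) it learns a finite dictionary of decision rules whose mixtures can imitate any well-covered population flow; (3) it optimizes over whole flows, penalizing both uncertainty and disagreement with the estimated dynamics. The resulting policy is decentralized: each agent uses only its own state.

Theoretically, we prove a data-dependent bound without any coverage assumption (Theorem 1), derive the rate above (Corollary 1), and prove a matching lower bound (Theorem 2). We also sharpen the earlier theorem in its own feedback-free model (Corollary 2). Our results are statistical: PEFLO searches over sets of size exponential in $d_\star$, and we do not claim that it is computationally efficient.

Section 2 discusses earlier work, Section 3 defines the model, and Section 4 describes the algorithm. Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. Proofs are in the appendices.

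## 2 Related Work

• **Offline Mean-Field RL.** Wang et al. (2020) use mean embeddings for fitted Q-iteration with a central controller. Brunnbauer et al. (2025) give an offline algorithm for mean-field games. Makkar et al. (2026) use a data format like ours and account for population shift. They bound the Nash gap for a finite model class and note that a similar approach could treat social welfare. Their bound has an $m^{-1/2}$ error floor, and the effect of feedback is absorbed into a transfer coefficient. The welfare bound of Li et al. (2026) contains an additive distribution-shift term. Our bound has no such terms, and it makes the cost of feedback explicit.

• **Horizon Dependence.** Online bounds for mean-field control contain exponential factors similar to $\Lambda$ (Pásztor et al., 2023; Huang et al., 2024a), and Huang et al. conjecture that these reflect a real difficulty. Our Lemma 4 is an error-propagation argument of the kind used there. Exponential lower bounds are known in the numbers of states and actions (Huang et al., 2024b), and in the horizon for finite-population approximation (Yardim et al., 2024) and Lipschitz MDPs (Maran et al., 2024). Theorem 2 determines the horizon factor for offline learning in the mean-embedding model.

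• **Offline Single-Agent RL.** Jin et al. (2021) analyze pessimistic value iteration for linear and kernel MDPs. For linear MDPs, a $\sqrt d$ width together with coverage of only the mean feature is due to Zanette et al. (2021). Xiong et al. (2023) obtain variance-weighted bounds under uniform coverage, and Neu and Okolo (2024) optimize over feature occupancies. These analyses rely on the state distribution evolving linearly. With feedback it evolves quadratically.

• **Borrowed Tools.** Using a repeated measurement as an instrument is classical (Fuller, 1987), as are weights that trade bias against variance (Donoho, 1994) and minimum-distance estimates (Yatracos, 1985). Our dictionary adapts feature matching by mixtures of best responses (Syed and Schapire, 2007) and exhaustive sampling for dense optimization problems (Arora et al., 1995).

**Notation:** $\mathcal M(\mathcal S)$ is the set of probability measures on $\mathcal S$. For a signed measure $\nu$ and a function class $\mathcal G$, let $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\int g\,d\nu|$. We write $\|\nu\|_1$ when $\mathcal G$ consists of all measurable $g$ with $|g|\le1$. Unmarked norms are Hilbert norms. Nets are subsets of the sets they cover. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors.

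## 3 Mean-Field Multi-Agent RL with Feedback

Let the state space $\mathcal S$ and the action space $\mathcal A$ be compact metric spaces. A point $\xi=(s,z,a)$ of $\Xi=\mathcal S\times\mathcal S\times\mathcal A$ lists an agent's state, a partner's state, and the agent's action. Let $\psi:\Xi\to\mathcal H$ be the continuous feature map of a reproducing kernel Hilbert space (RKHS), with $\|\psi\|\le1$. A meta state $\omega=(s,d)$ in $\Omega=\mathcal S\times\mathcal M(\mathcal S)$ has mean embedding $\mu(\omega,a)=\int\psi(s,z,a)\,d(dz)$.

As in Chen et al. (2021), rewards and transitions are linear in $\mu$. They are thus averages, over $z\sim d$, of a reward $r_h(\xi)$ and a Markov kernel $p_h(\cdot\mid\xi)$ on $\mathcal S$. Write $(\mathbb P_hg)(\xi)=\int g\,dp_h(\cdot\mid\xi)$. For a known $B\geq1$, put

$$\mathcal F=\{f\in\mathcal H:\|f\|\le B,\ \|f\|_\infty\le1\},\qquad \|x\|_{\mathcal F}=\sup_{f\in\mathcal F}\langle x,f\rangle .$$

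**Assumption 1** (Boundedness). For every $h$, we have $r_h\in\mathcal F$, and $\mathbb P_hg\in\mathcal F$ for every measurable $g$ with $|g|\le1$.

Assumption 3 of Chen et al. implies this with $B^2=\max\{1,d_{\rm eff}\}$. Note that the constant function $1=\mathbb P_h1$ belongs to $\mathcal F$.

The *feedback strength* is a known number $\kappa\in[0,1]$ such that

$$\|p_h(\cdot\mid s,z,a)-p_h(\cdot\mid s,z',a)\|_1\le2\kappa\quad\text{for all }h,s,z,z',a. \tag{1}$$

Every model satisfies (1) with $\kappa=1$. Set

$$L_h=\sum_{t=0}^{H-h}(1+\kappa)^t,\qquad L_{H+1}=0,\qquad\Lambda=\sum_{h=1}^HL_h .$$

**Population Flow** Let $\mathcal X=\{\int\psi\,d\rho:\rho\in\mathcal M(\Xi)\}$. For $x=\int\psi\,d\rho$, define the next-state law $\mathbb T_hx=\int p_h(\cdot\mid\xi)\rho(d\xi)$. Since $\int g\,d(\mathbb T_hx)=\langle x,\mathbb P_hg\rangle$, this is well defined, and

$$\|\mathbb T_hx-\mathbb T_hx'\|_1\le\|x-x'\|_{\mathcal F}. \tag{2}$$

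A population $\nu$ that follows a decision rule $\pi:\mathcal S\to\mathcal M(\mathcal A)$ has embedding

$$x(\nu,\pi)=\iiint\psi(s,z,a)\,\pi(da\mid s)\,\nu(ds)\,\nu(dz)\in\mathcal X .$$

Suppose all agents follow $\pi=(\pi_h)_{h=1}^H$ from a known initial population $d_1$. The flow and the social welfare are

$$d_{h+1}=\mathbb T_h\,x(d_h,\pi_h),\qquad J(\pi)=\sum_{h=1}^H\langle x(d_h,\pi_h),r_h\rangle .$$

The flow is deterministic, so a policy that also observes $d_h$ acts along its own flow as a sequence of decision rules. Let $\pi^*$ be any comparator, for instance an optimal policy, with flow $d_h^*$. Define

$$x_h^*=x(d_h^*,\pi_h^*)=\mathbb E_{\pi^*}[\mu(\omega_h,a_h)],\qquad \texttt{SubOpt}(\widehat\pi)=J(\pi^*)-J(\widehat\pi).$$

## 4 Offline Pessimistic Flow Planning

The dataset consists of $N=2n$ independent trajectories. At step $h$ of trajectory $i$, we observe the representative agent's state $s_h^i$, action $a_h^i$ and reward $r_h^i=\langle\mu(\omega_h^i,a_h^i),r_h\rangle$, together with $m\ge2$ other states. The mean field $d_h^i$ is hidden. Given $(\omega_h^i,a_h^i)$, the $m$ states are i.i.d. from $d_h^i$ and independent of $s_{h+1}^i\sim\mathbb T_h\mu(\omega_h^i,a_h^i)$. The initial population and behavior policy of each trajectory are unknown and may be random.

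**Effective Dimension** Let $d_\star\in[B^2,N]$ and $\varepsilon=\sqrt{d_\star/N}$. We call $d_\star$ an *effective dimension* if $\log\det(I+G)\le d_\star$ for every Gram matrix $G$ of at most $N$ points of $\mathcal X$, and each of the following has at most $e^{d_\star}$ elements:

- an $\varepsilon$-net $\mathcal F_\varepsilon$ of $\mathcal F$ in the supremum norm;
- an $\varepsilon$-net $\mathcal X_\varepsilon$ of $\mathcal X$ in $\|\cdot\|_{\mathcal F}$;
- an $\varepsilon$-net $\mathcal G_\varepsilon$ of the *sections* $\{f(s,\cdot,a):f\in\mathcal F,s\in\mathcal S,a\in\mathcal A\}$ in the supremum norm;
- an $\varepsilon$-net $\mathcal S_\varepsilon$ of $\mathcal S$ in the pseudometric $\sup_{f,s,a}|f(s,z,a)-f(s,z',a)|$.

Proposition 1 bounds $d_\star$ in terms of the kernel spectrum.

**Uncertainty Quantifier** Divide the trajectories into two batches of size $n$. Fix a batch $b\in\{1,2\}$ and a step $h$. For trajectory $i$, let $\mu_i'$ be the average of $\psi(s_h^i,z,a_h^i)$ over the first $\lfloor m/2\rfloor$ sampled states $z$, and let $\mu_i''$ be the average over the others. For $x\in\mathcal X$, define

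$$\Gamma_h^{(b)}(x)=\min_{u\in\mathcal H}\Big\{\Big\|x-\sum_i\alpha_i\mu_i''\Big\|_{\mathcal F}+\beta\Big(\sum_i\alpha_i^2+\|u\|^2\Big)^{1/2}\Big\},\qquad\alpha_i=\langle\mu_i',u\rangle, \tag{3}$$

with sums over batch $b$. The minimum is attained in the span of the $\mu_i'$. The weights of a minimizer give the estimates

$$\widehat r_h^{(b)}(x)=\sum_i\alpha_ir_h^i,\qquad\widehat{\mathbb T}_h^{(b)}x=\sum_i\alpha_i\delta_{s_{h+1}^i}.$$

**Algorithm 1** Pessimistic Flow Planning (PEFLO)

**Input:** the dataset, $d_1$, $\kappa$, $\beta$ and the four nets.

1. For each $h<H$ and $x\in\mathcal X_\varepsilon$, let $\nu_{h,x}\in\mathcal M(\mathcal S)$ minimize $\|\nu-\widehat{\mathbb T}_h^{(1)}x\|_{\mathcal G_\varepsilon}$.
2. Let the dictionary $\Pi_{h+1}$ contain, for each $f\in\mathcal F_\varepsilon$ and $x\in\mathcal X_\varepsilon$, one measurable greedy rule
$$\pi_{f,x}(s)\in\operatorname*{argmax}_a\int f(s,z,a)\,\nu_{h,x}(dz).$$
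3. Form the tests $\mathcal G_{h+1}=\mathcal G_\varepsilon\cup\{s\mapsto f(s,z,\pi(s)):f\in\mathcal F_\varepsilon,\ z\in\mathcal S_\varepsilon,\ \pi\in\Pi_{h+1}\}$.
4. A *plan* consists of $\nu_1=d_1$, any rule $\pi_1$, and $\nu_h\in\mathcal M(\mathcal S)$, $\pi_h\in\operatorname{conv}\Pi_h$ for $h\ge2$. With $x_h=x(\nu_h,\pi_h)$, its score is
$$\widehat J=\sum_{h=1}^H\Big[\widehat r_h^{(2)}(x_h)-16L_h\Gamma_h^{(2)}(x_h)\Big]-4\sum_{h=1}^{H-1}L_{h+1}\big\|\nu_{h+1}-\widehat{\mathbb T}_h^{(2)}x_h\big\|_{\mathcal G_{h+1}}.$$

**Output:** the rules $\widehat\pi$ of a plan whose score is within $\varepsilon$ of the supremum.

To execute a mixture in $\operatorname{conv}\Pi_h$, each agent draws a rule independently.

## 5 Suboptimality of Policy Learned by PEFLO

Our main result bounds the suboptimality by the uncertainty $\Gamma_h=\Gamma_h^{(1)}+\Gamma_h^{(2)}$ at one point per step.

**Theorem 1.** Suppose Assumption 1 holds, $m\ge2$, and $d_\star$ is an effective dimension. For $\delta\in(0,1)$, run Algorithm 1 with $\beta=6\sqrt{d_\star+\log(6H/\delta)}$. With probability at least $1-\delta$, simultaneously for all $d_1$ and all comparators $\pi^*$,

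$$\texttt{SubOpt}(\widehat\pi)\le384\sum_{h=1}^HL_h\,\Gamma_h\big(\mathbb E_{\pi^*}[\mu(\omega_h,a_h)]\big).$$

The function $\Gamma_h$ is convex, so having the expectation inside it is stronger than having it outside.

To obtain a rate, suppose that the trajectories are i.i.d. Let $\bar{\mathbb E}$ denote expectation under their law, and set $\bar\Sigma_h=\bar{\mathbb E}[\mu(\omega_h,a_h)\otimes\mu(\omega_h,a_h)]$.

**Assumption 2** (Single-Vector Coverage). For every $h$, the function $u_h=(\bar\Sigma_h+I/n)^{-1}x_h^*$ satisfies

$$\langle x_h^*,u_h\rangle\le C_0,\qquad\bar{\mathbb E}\big[\operatorname{Var}_{z\sim d_h}u_h(s_h,z,a_h)\big]\le C_1 .$$

If $x_h^*=\bar\Sigma_hu_h^\circ$ with $\|u_h^\circ\|\le R$, one may take $C_0=R$ and $C_1=R^2$. The uniform coverage condition $\bar\Sigma_h\succeq c_{\min}I$ of Chen et al. implies this with $R=1/c_{\min}$. Uniform coverage can hold only in finite dimension, since $\operatorname{tr}\bar\Sigma_h\le1$. Assumption 2 has no such restriction.

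**Corollary 1.** In the setting of Theorem 1, suppose Assumption 2 holds and take $\delta=1/N$. Then

$$\mathbb E\,\texttt{SubOpt}(\widehat\pi)=\mathcal O\left(\Lambda\sqrt{\frac{(d_\star+\log(HN))\,(C_0+C_1/m)}{N}}\right),$$

with an absolute implied constant.

**Impact of Feedback** For $\kappa\le1/H$, we have $\Lambda=\Theta(H^2)$. For $\kappa\ge1/H$, we have $\Lambda=\Theta((1+\kappa)^H/\kappa^2)$. Section 6 shows that both regimes are sharp.

**Impact of Kernel Spectrum** For a rank-$k$ orthogonal projection $\mathsf P_k$, let $\tau_k=\sup_\xi\|\psi(\xi)-\mathsf P_k\psi(\xi)\|^2$.

**Proposition 1.** Suppose $\psi$ is Hölder continuous on $\Xi\subset\mathbb R^{d_\Xi}$, and $k\ge1$ satisfies $B^2N\tau_k\le k$. Then one may take $d_\star=\mathcal O(B^2+(k+d_\Xi)\log(BN))$ whenever this is at most $N$. The constant depends on the Hölder parameters and the diameter of $\Xi$. For finite $\Xi$, the term $d_\Xi\log(BN)$ may be replaced by $\log|\Xi|$.

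Chen et al. do not list Hölder continuity as an assumption. It holds for Gaussian, Laplacian and Matérn kernels. Under their Assumption 2, $\tau_k$ is at most the tail sum of the eigenvalues. Their finite, exponential and polynomial spectra, with parameter $\gamma$, therefore allow $k=\gamma$, $k=\mathcal O(\log^{1/\gamma}(BN))$ and $k=\mathcal O((B^2N)^{1/\gamma})$, respectively.

**The Feedback-Free Model** The analysis of Chen et al. takes $p_h(\cdot\mid\omega,a)$ to be a law on $\Omega$ that is linear in $\mu(\omega,a)$. In that model we read Assumption 1 with $g$ defined on $\Omega$, and the sampled states as fresh draws given the trajectory of meta states and actions. Let $\widehat\omega$ be the meta state with $d$ replaced by the empirical law of the $m$ samples, and let

$$\Sigma_h=I+\sum_{i=1}^N\mu(\widehat\omega_h^i,a_h^i)\otimes\mu(\widehat\omega_h^i,a_h^i).$$

Their Theorem 1 states the bound $2\beta_{\rm S}\sum_h\mathbb E_{\pi^*}\|\mu(\omega_h,a_h)\|_{\Sigma_h^{-1}}$, with the width $\beta_{\rm S}$ tabulated below.

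**Corollary 2.** In the feedback-free model, for any $m\geq1$, put $\iota=4d_\star+\log(12NH/\delta)$ and $\beta_m=\beta+\sqrt{2N\iota/m}$. With probability at least $1-\delta$, for every initial meta state $\omega$, a variant of PEFLO planned from $\omega$ satisfies

$$V_1^{\pi^*}(\omega)-V_1^{\widehat\pi}(\omega)\le146\,\beta_m\sum_{h=1}^H(H-h+1)\big\|\mathbb E_{\pi^*}[\mu(\omega_h,a_h)\mid\omega_1=\omega]\big\|_{\Sigma_h^{-1}},$$

where $V_1^\pi$ denotes the expected total reward.

For $m\ge N$ and $B^2=d_{\rm eff}$, the widths compare as follows, up to logarithmic factors.

| Spectrum | $\beta_{\rm S}$ (Chen et al.) | $H\beta_m$ (Corollary 2) |
|---|---|---|
| Finite | $H\max\{d_\Xi,\gamma\}$ | $H\sqrt{\max\{d_\Xi,\gamma\}}$ |
| Exponential | $H\sqrt{d_\Xi}$ | $H\sqrt{d_\Xi}$ |
| Polynomial | $H\sqrt{d_\Xi}\,N^{(d_\Xi+1)/(d_\Xi+\gamma)}$ | $H(\sqrt{d_\Xi}+N^{(\gamma+1)/(2\gamma^2)})$ |

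In the last row, the earlier width is $o(\sqrt N)$ only if $\gamma>d_\Xi+2$. Ours is $o(\sqrt N)$ for every $\gamma\ge2$.

**Remark 1.** The earlier theorem also needs a term that depends on $m$. The Cauchy–Schwarz step in its Lemma 4 omits a factor $\sqrt N$, and the conclusion fails for fixed $m$.

To see this, take $H=1$, $\mathcal S=\{\pm1\}$, $\mathcal A=\{0,1\}$, $\psi=(1,az,a)/\sqrt3$ and $r=(1+a(z-c))/3$, where $\frac m{2(m+3)}<c<\frac12$. Let the logged actions be uniform, and let the logged populations have mean $\pm\frac12$ with equal probability. As $N\to\infty$, the fitted coefficient of $az$ is shrunk by the factor $\frac{1/4}{1/4+3/(4m)}=\frac m{m+3}$. At a population of mean $\frac12$, SAFARI therefore chooses $a=0$ and loses $(\frac12-c)/3$, while the stated bound tends to zero. Corollary 1 covers this example for every $m\geq2$.

**Technical Overview** Value iteration on meta states is unavailable under feedback, because the next mean field depends on the actions of all agents. We instead let the planner propose a flow that may violate the dynamics. A violation at step $h$ changes the welfare by at most $2L_h$ times its size, so the score is a lower confidence bound on the welfare. Since violations are allowed, the comparator's true flow can itself be proposed. Uncertainty is then charged only near $x_h^*$.

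The main difficulty is that violations cannot be estimated in total variation, or uniformly over all decision rules. The rules needed to imitate $\pi^*$ also depend on the unknown population $d_h^*$. The first batch supplies an estimate of this population, and a minimax argument shows that mixtures of $e^{2d_\star}$ greedy rules suffice. The second batch then needs only $e^{\mathcal O(d_\star)}$ tests, which gives the width $\sqrt{d_\star}$.

## 6 Minimax Lower Bound

**Theorem 2.** Let $H,m\ge2$, $D\ge1$, $\kappa\in(0,1]$ and $C_0,C_1\ge5000$, and suppose that

$$N\ge HDC_0\max\{1,C_1/C_0\}^2/\kappa^2 .$$

There are a kernel of rank $D+6$ on $3D+2$ states and three actions, an initial population, an i.i.d. data collection scheme, and a family of models with the following properties. Every model satisfies (1), Assumption 1 with $B^2=D+12$, and Assumption 2 for its optimal policy. For every algorithm, some model in the family has

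$$\mathbb E\,\texttt{SubOpt}(\widehat\pi)\ge\frac{\Lambda}{224}\min\left\{\sqrt{\frac{D\,(C_0+C_1/m)}N},\ \frac1{L_1}\right\}.$$

This holds even if the deployed policy observes the mean field exactly.

For these kernels, Proposition 1 gives $d_\star=\mathcal O(D\log(DN))$. Hence Corollary 1 is optimal up to logarithmic factors once also $N\ge L_1^2D(C_0+C_1/m)$.

For $D=1$ and $C_0=C_1=5000$, the family satisfies uniform coverage with $c_{\min}=\Omega(1/H)$. Yet when $\kappa=1$, every algorithm loses at least $1/224$ for $5000H\le N\le4^H$. A guarantee polynomial in $H$ therefore requires a restriction on the feedback, even under uniform coverage and with arbitrarily many sampled agents.

## 7 Conclusion

We have extended pessimism to populations that respond to the learned policy. The resulting rate needs coverage of one vector per step and two sampled agents, and it is minimax optimal up to logarithmic factors in the range of Theorem 2. We leave open efficient planning, adaptation to an unknown $\kappa$, and matching lower bounds for kernels of infinite rank.

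## A Proof of Theorem 1

The proof has four steps. The lemmas are proved in Appendix C.

**Step 1: Uncertainty Quantification.**

**Lemma 1.** Fix $b$ and $h$.

(a) On $\mathcal X$, the function $\Gamma_h^{(b)}$ is convex, 1-Lipschitz in $\|\cdot\|_{\mathcal F}$, and at least $\min\{1,\beta/\sqrt N\}\ge\varepsilon$.

(b) Let $\mathcal G$ be a set of at most $2e^{4d_\star}$ functions with values in $[-1,1]$, independent of batch $b$. With probability at least $1-\delta/(2H)$, for all $x\in\mathcal X$,

$$|\widehat r_h^{(b)}(x)-\langle x,r_h\rangle|\le\Gamma_h^{(b)}(x),\qquad\|\widehat{\mathbb T}_h^{(b)}x-\mathbb T_hx\|_{\mathcal G}\le\Gamma_h^{(b)}(x).$$

Apply (b) to batch 1 with $\mathcal G_\varepsilon$, and to batch 2 with $\mathcal G_{h+1}$. The latter set depends only on batch 1 and has at most $e^{d_\star}+e^{4d_\star}$ elements. At $h=H$ only the reward bound is needed. We work on the intersection $E$ of these events. It has probability at least $1-\delta$ and does not depend on $d_1$ or $\pi^*$.

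**Step 2: Sufficiency of the Tests and the Dictionary.**

**Lemma 2.** For $h\geq2$, $\pi\in\operatorname{conv}\Pi_h$ and $\nu,\nu'\in\mathcal M(\mathcal S)$,

$$\|x(\nu,\pi)-x(\nu',\pi)\|_{\mathcal F}\le2\|\nu-\nu'\|_{\mathcal G_h}+6\varepsilon .$$

**Lemma 3.** On $E$, for every $h<H$, $x\in\mathcal X$ and decision rule $\pi$, some $\widetilde\pi\in\operatorname{conv}\Pi_{h+1}$ satisfies

$$\|x(\mathbb T_hx,\widetilde\pi)-x(\mathbb T_hx,\pi)\|_{\mathcal F}\le16\,\Gamma_h^{(1)}(x).$$

**Step 3: Pessimism.**

**Lemma 4.** Let $\pi$ be a sequence of decision rules, and let $x_1=x(d_1,\pi_1)$ and $x_2,\dots,x_H\in\mathcal X$. Put $e_h=\|x_h-x(\mathbb T_{h-1}x_{h-1},\pi_h)\|_{\mathcal F}$. Then

$$\Big|J(\pi)-\sum_{h=1}^H\langle x_h,r_h\rangle\Big|\le2\sum_{h=2}^HL_he_h .$$

Take any plan. Write $M_h=\|\nu_{h+1}-\widehat{\mathbb T}_h^{(2)}x_h\|_{\mathcal G_{h+1}}$ for $h<H$, and $M_H=0$. Lemmas 1 and 2 give

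$$e_{h+1}\le2\big(M_h+\Gamma_h^{(2)}(x_h)\big)+6\varepsilon\le2M_h+8\Gamma_h^{(2)}(x_h).$$

By Lemma 4, the reward bound of Lemma 1, and $L_h\ge1+L_{h+1}$,

$$J(\pi)\ge\sum_{h=1}^H\Big[\widehat r_h^{(2)}(x_h)-(1+16L_{h+1})\Gamma_h^{(2)}(x_h)-4L_{h+1}M_h\Big]\ge\widehat J. \tag{4}$$

**Step 4: Completing the Proof.** Consider a plan with $\nu_{h+1}=\mathbb T_hx_h^*$ whose embeddings satisfy $\|x_h-x_h^*\|_{\mathcal F}\le\eta_h$. Put $\gamma_h=\Gamma_h^{(2)}(x_h^*)$. By Lemma 1 and (2),

$$\Gamma_h^{(2)}(x_h)\le\gamma_h+\eta_h,\qquad\widehat r_h^{(2)}(x_h)\ge\langle x_h^*,r_h\rangle-\gamma_h-2\eta_h,\qquad M_h\le\gamma_h+2\eta_h .$$

Since $1+4L_{h+1}\le4L_h$, the score of this plan is at least $\sum_h\langle x_h^*,r_h\rangle-\sum_hL_h(20\gamma_h+24\eta_h)$. The output plan has a score at most $\varepsilon\le L_1\gamma_1$ below that. Applying (4) to the output plan gives

$$J(\widehat\pi)\ge\sum_{h=1}^H\langle x_h^*,r_h\rangle-\sum_{h=1}^HL_h(21\gamma_h+24\eta_h). \tag{5}$$

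Taking $\pi_1=\pi_1^*$ gives $\eta_1=0$. Lemma 3 with $x=x_h^*$ and $\pi=\pi_{h+1}^*$ supplies the remaining rules, with $\eta_{h+1}=16\Gamma_h^{(1)}(x_h^*)$. As $L_{h+1}\le L_h$ and $24\cdot16=384$, the theorem follows. □

## B Proofs of Corollaries

### B.1 Proof of Corollary 1

Fix a batch and a step, and drop their indices. Put $C=C_0+C_1/\lfloor m/2\rfloor\le3(C_0+C_1/m)$ and $W_i=\langle\mu_i',u\rangle$, with $u$ from Assumption 2. Given $(\omega^i,a^i)$, the vectors $\mu_i'$ and $\mu_i''$ are independent, each with mean $\mu(\omega^i,a^i)$. Hence

$$\mathbb E[W_i\mu_i'']=\bar\Sigma u=x^*-\frac un,\qquad\mathbb EW_i^2+\frac{\|u\|^2}n\le\langle x^*,u\rangle+\frac{C_1}{\lfloor m/2\rfloor}\le C .$$

Substituting $u/n$ into (3) gives

$$\Gamma^{(b)}(x^*)\le\frac{B\|u\|}n+\Big\|\frac1n\sum_iW_i\mu_i''-\bar\Sigma u\Big\|_{\mathcal F}+\frac\beta n\Big(\sum_iW_i^2+\|u\|^2\Big)^{1/2}.$$

The first term is at most $B\sqrt{C/n}$. By Jensen's inequality, the third has expectation at most $\beta\sqrt{C/n}$.

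In the second term, replacing $\mathcal F$ by $\mathcal F_\varepsilon$ costs at most $2\varepsilon\,\mathbb E|W_i|\le2\varepsilon\sqrt C$ in expectation. Symmetrization and Massart's finite-class inequality bound the expected maximum over $\mathcal F_\varepsilon$ by $2\sqrt{2C\log(2e^{d_\star})/n}$.

Thus $\mathbb E\,\Gamma^{(b)}(x^*)=\mathcal O(\beta\sqrt{C/N})$, and Theorem 1 applies. Its failure event contributes at most $2H/N$. This is absorbed in the bound, because $1=\langle x^*,1\rangle^2\le C_0(1+B^2/n)\le3C_0$. □

### B.2 Proof of Corollary 2

Use $\Omega$ as the state space, with $d_1=\delta_\omega$, $\kappa=0$ and $x(\nu,\pi)=\iint\mu(\omega,a)\pi(da\mid\omega)\nu(d\omega)$. Let $\mathbb T_h'x$ be the law of $\widehat\omega$ when $\omega\sim\mathbb T_hx$, and let $J'$ be the value under the dynamics $\mathbb T'$. Averaging over the sample preserves $|g|\le1$, so these dynamics satisfy Assumption 1 and (2).

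The variant uses all $N$ trajectories as one batch. It has width $\beta_m$, next states $\widehat\omega_{h+1}^i$, and $\mu_i'=\mu_i''=\widehat\mu_i:=\mu(\widehat\omega_h^i,a_h^i)$. Its dictionary consists of greedy rules for $\langle\mu(\omega,a),f\rangle$ with $f\in\mathcal F_\varepsilon$. Its tests are $\omega\mapsto\langle\mu(\omega,\pi(\omega)),f\rangle$, with $\pi$ in the dictionary and $f\in\mathcal F_\varepsilon$. At steps $h\ge2$, the deployed policy draws a fresh $\widehat\omega_h$ and applies $\widehat\pi_h$ to it.

*The lemmas.* For a test $g$, let $f\in\mathcal F$ satisfy $\int g\,d(\mathbb T_h'x)=\langle x,f\rangle$, and let $\mu_i=\mu(\omega_h^i,a_h^i)$. The noise in the proof of Lemma 1 is now

$$\big[g(\widehat\omega_{h+1}^i)-\langle\mu_i,f\rangle\big]+\langle\mu_i-\widehat\mu_i,f\rangle .$$

The bracket is centered given $(\omega_h^i,a_h^i,\widehat\mu_i)$, and is handled as in that proof. For the reward, $f=r_h$ and the bracket is absent. By Hoeffding's inequality, with probability at least $1-\delta/2$ the last term is at most $\sqrt{2\iota/m}$ in absolute value, for all $i$, $h$, tests and rewards. Its weighted sum is then at most $\|\alpha\|_2\sqrt{2N\iota/m}$. So the conclusions of Lemma 1 hold for all $h$ with width $\beta_m$, with probability at least $1-\delta$.

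Lemmas 2 and 4 hold with the same proofs, without the partner terms. In Lemma 3 the greedy rules are $2\varepsilon$-optimal, so the error is $2\varepsilon$.

*The comparator.* Run $\pi^*$ and draw $\widehat\omega_h$ independently of $a_h$ given $\omega_h$. Then $\widehat\omega_h\sim\mathbb T_{h-1}'x_{h-1}^*$ and $\mathbb E\mu(\widehat\omega_h,a_h)=x_h^*$. Apply Lemma 3 to the conditional law of $a_h$ given $\widehat\omega_h$. This gives (5) for $J'$ with $\eta_h\le2\varepsilon\le2\gamma_h$.

*Deployment.* The net $\mathcal G_\varepsilon$, the maximal inequality for sub-Gaussian variables, and Lemma 1(a) give, for every $\omega$ and $h$,

$$\mathbb E\sup_a\|\mu(\widehat\omega,a)-\mu(\omega,a)\|_{\mathcal F}\le\min\{2,\ 2\varepsilon+\sqrt{2\iota/m}\}\le2\gamma_h .$$

Apply Lemma 4 for $\mathbb T'$ to the true mean embeddings of the deployed policy. The display shows that $e_h\le2\gamma_h$, so $V_1^{\widehat\pi}(\omega)\ge J'(\widehat\pi)-4\sum_hL_h\gamma_h$. The suboptimality is therefore at most $(21+48+4)\sum_hL_h\gamma_h$.

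Finally, $u=\Sigma_h^{-1}x_h^*$ in (3) gives $x_h^*-\sum_i\alpha_i\widehat\mu_i=u$ and $\sum_i\alpha_i^2+\|u\|^2=\|x_h^*\|_{\Sigma_h^{-1}}^2$. Hence $\gamma_h\le(B+\beta_m)\|x_h^*\|_{\Sigma_h^{-1}}\le2\beta_m\|x_h^*\|_{\Sigma_h^{-1}}$. □

## C Proofs of Supporting Lemmas

For $f\in\mathcal F$ and a rule $\pi$, write $f^\pi(s,z)=\int f(s,z,a)\pi(da\mid s)$. We use the identity

$$\langle x(\nu,\pi)-x(\nu',\pi),f\rangle=\iint f^\pi(s,z)\,(\nu-\nu')(ds)\,\nu(dz)+\iint f^\pi(s,z)\,(\nu-\nu')(dz)\,\nu'(ds). \tag{6}$$

### C.1 Proof of Lemma 1

(a) The objective in (3) is jointly convex in $(x,u)$ and 1-Lipschitz in $x$. Both properties survive minimization over $u$. Let $S=\sum_i\alpha_i$. Testing against $1\in\mathcal F$ shows that the objective is at least $|1-S|+\beta|S|/\sqrt N\ge\min\{1,\beta/\sqrt N\}$.

(b) We use the following case of Theorem 1 of Abbasi-Yadkori et al. (2011). Let $v_i$ be fixed vectors with Gram matrix $G$, let $V=I+\sum_iv_i\otimes v_i$, and let $\zeta_i$ be independent, centered and $R$-sub-Gaussian. Then, with probability at least $1-\delta'$,

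$$\Big\|\sum_i\zeta_iv_i\Big\|_{V^{-1}}^2\le R^2\big(\log\det(I+G)+2\log(1/\delta')\big).$$

The vectors span a finite-dimensional space, so the result applies in $\mathcal H$.

Condition on $\mathcal G$ and on $(\omega_h^i,a_h^i,\mu_i')$ for all $i$ in the batch. For $g\in\mathcal G$, put $f=\mathbb P_hg$ and $Y_i=g(s_{h+1}^i)$. For the reward, put $f=r_h$ and $Y_i=r_h^i$. In both cases the variables $\zeta_i=Y_i-\langle\mu_i'',f\rangle$ are independent, centered and in $[-2,2]$.

Take $v_i=\mu_i'$, $R=2$ and $\delta'=\delta/(6He^{4d_\star})$. By a union bound over at most $3e^{4d_\star}$ cases, with probability at least $1-\delta/(2H)$ each case satisfies

$$\Big\|\sum_i\zeta_i\mu_i'\Big\|_{V^{-1}}^2\le4\big(9d_\star+2\log(6H/\delta)\big)\le\beta^2 .$$

For every $u$ and $x$,

$$\sum_i\alpha_iY_i-\langle x,f\rangle=\Big\langle\sum_i\alpha_i\mu_i''-x,f\Big\rangle+\Big\langle u,\sum_i\zeta_i\mu_i'\Big\rangle .$$

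Since $\|u\|_V^2=\sum_i\alpha_i^2+\|u\|^2$, the two terms are bounded in absolute value by the two terms of (3). □

### C.2 Proof of Lemma 2

The embedding $x(\nu,\pi)$ is linear in $\pi$, so we may assume $\pi\in\Pi_h$. For each $z$, the function $f^\pi(\cdot,z)$ is uniformly within $2\varepsilon$ of a test: replace $f$ by a point of $\mathcal F_\varepsilon$, and then $z$ by a point of $\mathcal S_\varepsilon$. The first term of (6) is thus at most $\|\nu-\nu'\|_{\mathcal G_h}+4\varepsilon$.

For each $s$, the function $f^\pi(s,\cdot)$ is a section, and so is within $\varepsilon$ of $\mathcal G_\varepsilon$. The second term is thus at most $\|\nu-\nu'\|_{\mathcal G_h}+2\varepsilon$. □

### C.3 Proof of Lemma 3

Put $\nu=\mathbb T_hx$ and $\Gamma=\Gamma_h^{(1)}(x)$. Choose $\bar x\in\mathcal X_\varepsilon$ within $\varepsilon$ of $x$. The measure $\mathbb T_h\bar x$ is feasible in line 1 of the algorithm, so Lemma 1 gives

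$$\|\nu_{h,\bar x}-\mathbb T_h\bar x\|_{\mathcal G_\varepsilon}\le2\Gamma_h^{(1)}(\bar x)\le2\Gamma+2\varepsilon .$$

Replacing $\mathbb T_h\bar x$ by $\nu$ costs $\varepsilon$, by (2). Passing from $\mathcal G_\varepsilon$ to all sections costs $2\varepsilon$. Given $f\in\mathcal F$, choose $\bar f\in\mathcal F_\varepsilon$ within $\varepsilon$ of it. Then

$$\sup_{s,a}\Big|\int\bar f(s,z,a)\,\nu_{h,\bar x}(dz)-\int f(s,z,a)\,\nu(dz)\Big|\le2\Gamma+6\varepsilon\le8\Gamma .$$

At every $s$, the action $\pi_{\bar f,\bar x}(s)$ therefore maximizes $\int f(s,z,a)\nu(dz)$ up to $16\Gamma$. Integrating over $s\sim\nu$ gives

$$\sup_{f\in\mathcal F}\ \min_{\widetilde\pi\in\operatorname{conv}\Pi_{h+1}}\langle x(\nu,\pi)-x(\nu,\widetilde\pi),f\rangle\le16\Gamma .$$

The objective is bilinear in $f$ and the mixture weights. The weights range over a finite-dimensional simplex, and $\mathcal F$ is convex. By the minimax theorem we may exchange the supremum and the minimum, which proves the claim. □

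### C.4 Proof of Lemma 4

By (6), $\|x(\nu,\pi)-x(\nu',\pi)\|_{\mathcal F}\le2\|\nu-\nu'\|_1$. If $f=\mathbb P_hg$ with $|g|\le1$, then by (1) the function $f^\pi(s,\cdot)$ takes values in an interval of length $2\kappa$. Subtracting the midpoint bounds the second term of (6) by $\kappa\|\nu-\nu'\|_1$. Hence

$$\|\mathbb T_hx(\nu,\pi)-\mathbb T_hx(\nu',\pi)\|_1\le(1+\kappa)\|\nu-\nu'\|_1 .$$

Let $d_h$ be the true flow of $\pi$, and put $b_h=\|d_h-\mathbb T_{h-1}x_{h-1}\|_1$ and $b_1=e_1=0$. The last display and (2) give $b_{h+1}\le(1+\kappa)b_h+e_h$, so $\sum_{h\le H}b_h\le\sum_hL_{h+1}e_h$.

The reward error at step $h$ is at most $2b_h+e_h$. The total error is thus at most $\sum_h(2L_{h+1}+1)e_h\le2\sum_hL_he_h$. □

## D Proof of Proposition 1

Take $d_\star\ge64k$, so that $B\sqrt{\tau_k}\le\sqrt{k/N}\le\varepsilon/8$. By convexity, $\|x-\mathsf P_kx\|^2\le\tau_k$ on $\mathcal X$. For $f,f'\in\mathcal F$ and $x,x'\in\mathcal X$, it follows that

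$$\|f-f'\|_\infty\le\|\mathsf P_k(f-f')\|+\varepsilon/4,\qquad\|x-x'\|_{\mathcal F}\le B\|\mathsf P_k(x-x')\|+\varepsilon/4 .$$

Partition the $k$-dimensional balls of radii $B$ and $1$ into cells of diameters at most $\varepsilon/4$ and $\varepsilon/(4B)$, respectively. Choose a preimage in $\mathcal F$, respectively $\mathcal X$, for each cell that has one. This gives $\varepsilon/2$-nets of both sets with at most $(1+16B/\varepsilon)^k$ elements.

By Hölder continuity, $\mathcal S$ and $\mathcal S\times\mathcal A$ have finite subsets of log-cardinality $\mathcal O(d_\Xi\log(BN))$ such that rounding $z$, or $(s,a)$, moves $\psi$ by at most $\varepsilon/(2B)$. The first subset serves as $\mathcal S_\varepsilon$. The second, combined with the $\varepsilon/2$-net of $\mathcal F$, gives $\mathcal G_\varepsilon$. If $\Xi$ is finite, no rounding is needed.

For the determinant we follow Vakili et al. (2021). A Gram matrix splits as $G_1+G_2$, with both parts positive semidefinite, $\operatorname{rank}G_1\le k$ and $\operatorname{tr}G_2\le N\tau_k\le k$. Thus

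$$\log\det(I+G)\le\log\det(I+G_1)+\operatorname{tr}G_2\le k\log(1+N)+k .\qquad\square$$

Under polynomial decay, the last display with $B=1$ gives $d_{\rm eff}=\sup_G\log\det(I+G)=\widetilde{\mathcal O}(N^{1/\gamma})$. Taking $B^2=d_{\rm eff}$ then gives $k=\widetilde{\mathcal O}(N^{(\gamma+1)/\gamma^2})$, as used in Section 5.

## E Proof of Theorem 2

In the construction, wrong actions seed an epidemic, and the right actions can be learned only from rare experiments on populations with a hidden bias. Set

$$\eta^2=\min\Big\{1,\frac{C_0}{C_1}\Big\},\quad t=\frac\eta{\sqrt{H+2}},\quad\rho=\frac2{C_0(H+2)D},\quad q=\min\{1,(m+1)\eta^2\},$$

$$\Delta=\min\big\{(32N\rho\eta^2q)^{-1/2},\ (2tL_1)^{-1}\big\}.$$

Since $q\ge\eta^2$, the assumption on $N$ gives $\Delta\le\kappa/4$.

**Step 1: The Models.** The states are a waiting state $\mathsf w$, an infected state $\mathsf I$, healthy states $j\in[D]$, and laboratory states $(j,\pm1)$. The actions are $-1,0,1$. Let $\operatorname{sg}(z)$ be the sign of a laboratory state, and zero for other states. Let $U$ be uniform on the healthy states, and put $Q_v=v\delta_{\mathsf I}+(1-v)U$.

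In an orthonormal basis of $\mathbb R^{D+6}$, define $\psi=\phi/\sqrt2$ by

$$\phi(\mathsf w,z,a)=\mathbf e_{\mathsf w,a},\qquad\phi((j,\pm1),z,a)=\mathbf e_{\rm lab}+a\operatorname{sg}(z)\,\mathbf e_j,\qquad\phi(\mathsf I,z,a)=\mathbf e_{\mathsf I},$$

$$\phi(j,z,a)=(1-\kappa1_{z=\mathsf I})(\mathbf e_U-ta\,\mathbf e_j)+\kappa1_{z=\mathsf I}\,\mathbf e_{\mathsf I}.$$

For $\theta\in\{\pm1\}^{H\times D}$, the kernel $p_h$ is the linear combination of the following measures, with the coordinates of $\phi$ as coefficients.

| $\mathbf e_{\mathsf w,0}$ | $\mathbf e_{\mathsf w,\pm1}$ | $\mathbf e_{\rm lab}$ | $\mathbf e_U$ | $\mathbf e_{\mathsf I}$ | $\mathbf e_j$ |
|---|---|---|---|---|---|
| $\delta_{\mathsf w}$ | uniform on laboratory states of that sign | $Q_{1/2}$ | $Q_{t\Delta}$ | $\delta_{\mathsf I}$ | $\Delta\theta_{h,j}(\delta_{\mathsf I}-U)$ |

Thus a laboratory agent is infected with probability $\frac12+\Delta\theta_{h,j}a\operatorname{sg}(z)$. A healthy agent catches the infection from an infected partner with probability $\kappa$. Failing that, it is infected with probability $t\Delta(1-\theta_{h,j}a)$. These are valid probabilities, and (1) holds because $2\Delta\le\kappa$.

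The reward is $1-\langle\phi,\mathbf e_{\mathsf I}\rangle$, which is the sum of five coordinates of $\phi$. Hence $\|r_h\|^2\le10$ and $\|\mathbb P_hg\|^2\le2(6+4D\Delta^2)\le D+12$, which verifies Assumption 1.

Take $d_1=U$. Playing $a=\theta_{h,j}$ infects nobody and earns the optimal welfare $H$. In the coordinates of $\phi$,

$$x_h^*=\mathbf e_U-\frac tD\sum_j\theta_{h,j}\mathbf e_j .$$

**Step 2: Growth of the Epidemic.** Fix any policy started from $U$. Let $i_h$ be the infected fraction, and let $\bar a_{h,j}$ be the mean action of agents in the healthy state $j$. Healthy agents are always uniformly distributed over $[D]$, so

$$1-i_{h+1}=(1-i_h)(1-\kappa i_h)(1-\lambda_h),\qquad\lambda_h=\frac{t\Delta}D\sum_j(1-\theta_{h,j}\bar a_{h,j})\in[0,2t\Delta].$$

This gives $i_{h+1}\le(1+\kappa)i_h+\lambda_h$. For the odds $o_h=i_h/(1-i_h)$, it gives

$$1+o_{h+1}\ge(1+o_h)(1+\kappa i_h+\lambda_h)\ge1+(1+\kappa)o_h+\lambda_h .$$

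Let $\ell_h=\sum_{k<h}(1+\kappa)^{h-1-k}\lambda_k\le2t\Delta L_1\le1$. Then $\ell_h/2\le\ell_h/(1+\ell_h)\le i_h\le\ell_h$. The reward at step $h$ is at most $1-i_h$, so

$$\texttt{SubOpt}\ge\frac12\sum_{h=1}^H\ell_h=\frac12\sum_{h=1}^HL_{h+1}\lambda_h. \tag{7}$$

**Step 3: The Data and Their Coverage.** With probability $2/C_0$, a trajectory is an *experiment*. Draw a time $T\in[H+2]$ and a hidden sign $\sigma$, independently and uniformly. All agents wait at $\mathsf w$ until step $T-1$, when they choose actions $\pm1$ with mean $\sigma\eta$. If $T=1$, they start in the resulting laboratory distribution. At step $T$ they choose $\pm1$ uniformly, and afterwards they play $0$. By symmetry of the actions, the population at step $T+1$ is $Q_{1/2}$, whatever $\theta$ and $\sigma$ are.

Every other trajectory starts from $U$ or from $\delta_{\mathsf I}$, with equal probability, and all its agents play $0$. Each of these two types has probability at least $1/3$. In the first type, $i_h\le t\Delta L_1\le1/2$.

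Work in the coordinates of $\phi$, which only changes the regularizer in Assumption 2 to $2I/n$. The covariance is diagonal except for the block spanned by $\mathbf e_U$ and $\mathbf e_{\mathsf I}$. This block dominates

$$\tfrac16vv^\top+\tfrac13\mathbf e_{\mathsf I}\mathbf e_{\mathsf I}^\top,\qquad v=(1-\kappa i_h)\mathbf e_U+\kappa i_h\mathbf e_{\mathsf I}.$$

Every $w$ in the block has $|w_U|\le2|\langle w,v\rangle|+|w_{\mathsf I}|$, so $\|w\|^2\le8\langle w,v\rangle^2+3w_{\mathsf I}^2$. The smallest eigenvalue of the block is therefore at least $1/48$.

The diagonal entry at $\mathbf e_j$ is $\rho\eta^2$, so $|\langle u_h,\mathbf e_j\rangle|\le t/(D\rho\eta^2)$. The two quantities in Assumption 2 are thus at most

$$48+\frac{t^2}{D\rho\eta^2}=48+\frac{C_0}2\le C_0,\qquad48^2+\frac{(1-\eta^2)\,t^2}{D\rho\eta^4}=48^2+\frac{(1-\eta^2)\,C_0}{2\eta^2}\le C_1 .$$

The remaining diagonal entries are at least $\rho/2$. So, for $\psi$, uniform coverage holds with $c_{\min}=\rho\eta^2/4$.

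**Step 4: Indistinguishability.** Compare two models that differ only in $\theta_{h,j}$, and reveal the type of each trajectory and $T$ to the learner. The laws of a trajectory differ only in the representative agent's transition at step $h$, and only when that agent is in a laboratory state of index $j$. This event has probability $\rho$.

On this event, the information about $\sigma$ preceding the transition is the vector $Z$ consisting of the agent's own sign and the $m$ sampled signs. Given $\sigma=\pm1$, these signs are i.i.d. with mean $\pm\eta$. Writing $P_\pm$ for the two laws of $Z$,

$$\mathbb E\big[\mathbb E[\sigma\mid Z]^2\big]=\sum_Z\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum_Z\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-\eta^2)^{(m+1)/2}\le(m+1)\eta^2 .$$

The left side is also at most $1$, and hence at most $q$.

Given the observed past and the action $a$, the next state has law $Q_{1/2\pm y}$ in the two models, where $y=\Delta\eta a\,\mathbb E[\sigma\mid Z]$ and $|y|\le1/4$. The Kullback–Leibler divergence between these laws is $2y\log\frac{1+2y}{1-2y}\le16y^2$. Given the next state, the later observations do not depend on $\theta$ or $\sigma$.

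The divergence between the two laws of the dataset is therefore at most $16N\rho\Delta^2\eta^2q\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 5: Completing the Proof.** We use Assouad's argument. Draw $\theta$ uniformly. Even when the policy observes the current and past mean fields, $\bar a_{h,j}\in[-1,1]$ is determined by the learner's output and $\theta_1,\dots,\theta_{h-1}$. Condition on all coordinates other than $\theta_{h,j}$. Step 4 gives $\mathbb E[\theta_{h,j}\bar a_{h,j}]\le1/2$, so $\mathbb E\lambda_h\ge t\Delta/2$.

For $H\ge2$ we have $L_1\le3L_2$, and hence $\Lambda-L_1\ge\Lambda/4$. By (7),

$$\mathbb E\,\texttt{SubOpt}\ge\frac{t\Delta}4(\Lambda-L_1)\ge\frac{t\Delta\Lambda}{16}.$$

Finally,

$$t\Delta=\min\Big\{\sqrt{\frac{DC_0}{64Nq}},\ \frac1{2L_1}\Big\},\qquad\frac{C_0}q\ge\max\Big\{C_0,\frac{C_1}{m+1}\Big\}\ge\frac{C_0+C_1/m}3 .$$

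Since $16\sqrt{192}<224$, the claimed bound holds on average over $\theta$, and hence for some $\theta$. □
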